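\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title[Delete and Rescale]{Delete and Rescale: A Short Proof and a Sign
Correction for the Moments of Pairwise Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Supervised learning, influence, data removal, homogeneity, jackknife}
\begin{abstract}
This article concerns the formulas of Huang, Mortveit and Reidys for the
average change in the moments and the variance of pairwise influence when $s$
of $n$ training points are removed. As printed, the formulas are false: a least
squares example shows that the leading term has the wrong sign. The corrected
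formulas are proved for all moments and for the variance by one short argument,
with the regularity needed for the error term made explicit. On average, removal
multiplies every weight by $1-s/n$, and this divides every influence by $1-s/n$.
The argument also identifies a rescaling of influence for which the printed
formulas hold.
\end{abstract}
\maketitle

\section{Introduction}
\label{S:introduction}

A model can often be improved by discarding part of its training data, and one
would like to guide this process by a quantity computed from the data alone.
What does removal do to such a quantity on average?

The quantity studied here is built from \emph{influence}, the rate at which the
fitted loss at one point changes with the weight of another. Influence was
developed as a regression diagnostic~\cite{CW} and later became a tool of machine
learning~\cite{KL}. Huang, Mortveit and Reidys~\cite{HMR} consider the influence
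$X$ between a random pair of points of a sample $Z$ of size $n$, and propose its
variance as a measure of heterogeneity. Let $X_M$ be the corresponding variable
after a set $M$ has been removed, and let $\avg_M$ denote the average over all
$M\subset Z$ of size $s$. Their main results, Theorems~1 and~2 of~\cite{HMR},
assert that for bounded $s$ and large $n$
\begin{equation}\label{E:printed}
\begin{aligned}
\E[X^k]-\avg_M\E[X_M^k]&=\frac{ks}{n-2}\,\E[X^k]+O(n^{-2}),\\
\V[X]-\avg_M\V[X_M]&=\frac{2s}{n-2}\,\V[X]+O(n^{-2}).
\end{aligned}
\end{equation}
Their Corollary~1 concludes that some removal lowers the variance.

\emph{These statements are false as printed.} For least squares with balanced
labels $\pm1$ and large $n$, the removal of any one point raises the variance by
about $2/n$. We prove~\eqref{E:printed} with the sign of the leading terms
reversed, for every $k$ and every $s$ covered in~\cite{HMR}. We also
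prove~\eqref{E:printed} with its printed sign when $X_M$ is replaced by
$(1-s/n)^2X_M$. The $O(n^{-2})$ Taylor remainder that is taken for granted
in~\cite{HMR} is derived from an explicit hypothesis on the loss, and an example
shows that such a hypothesis is needed.

\medskip

The only earlier argument we know of is that of~\cite{HMR}. It uses four lemmas
to compute and sum second derivatives with respect to the weights, then a double
count of pairs and removed sets, and finally a separate estimate for the
variance. All of this can be replaced by one observation. A moment of $X$, or its
variance, is a function $T$ of the weight vector which is homogeneous of some
degree $-k$. If $w^0$ is the uniform weight vector and $w^M$ is the vector left by
removing $M$, then
\begin{equation}\label{E:idea}
\avg_M T(w^M)\;\approx\;T\bigl(\avg_M w^M\bigr)
=T\bigl((1-\tfrac sn)w^0\bigr)=(1-\tfrac sn)^{-k}\,T(w^0),
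\end{equation}
where the error in the first step is of second order.

Treating a statistic as a homogeneous function of the weights is a classical
device from the theory of the jackknife, see Jaeckel~\cite{J} and
Efron~\cite{E}. There the degree is zero, and the first-order terms cancel.
Finite-sample error bounds for expanding a fitted parameter in the weights were
given by Giordano et al.~\cite{G1,G2}, and our Lemma~\ref{L:taylor} is an
elementary estimate of the same kind. Our contribution is the application of
these ideas to the moments of $X$, together with the resulting correction. The
proofs use only calculus.

\medskip

Section~\ref{S:basic} fixes notation and states two routine lemmas.
Section~\ref{S:main} states the corrected theorems, Section~\ref{S:appl} gives
the counterexamples, and Section~\ref{S:discussion} locates the sign error. All
proofs are collected in Section~\ref{S:proofs}.

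\section{Some preliminary facts}
\label{S:basic}

Let $n\ge2$, and let $\hat\theta\in\R^m$ minimize
$f_Z(\theta)=\frac1n\sum_{z\in Z}L(z,\theta)$. An error term $O(n^{-2})$ requires
bounds that are uniform in $n$. We assume throughout that there are constants
$C,\lambda,r>0$, independent of $n$, for which the following holds.
\begin{itemize}
\item[(A)] We have $\nabla^2f_Z(\hat\theta)\succeq\lambda I$. On the closed ball
$B$ of radius $r$ about $\hat\theta$, the derivatives $\nabla^jL(z,\cdot)$, for
$j=1,2,3$ and $z\in Z$, are bounded by $C$ and $C$-Lipschitz in operator norm.
\end{itemize}
For example, (A) holds for multinomial logistic regression with bounded features
and a fixed ridge term included in $L$. By shrinking $r$ we may assume
$Cr\le\lambda/4$. Implied constants depend only on $C,\lambda,r$, the order $k$
of the moment and, where they occur, the parameters $n_0$ and $a$ below.

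For a weight vector $w\in\R^Z$ put
\[
u_w(\theta)=\sum_{z\in Z}w_zL(z,\theta),\qquad
\|w\|=\sum_{z\in Z}|w_z|,\qquad \partial_z=\frac{\partial}{\partial w_z}.
\]
Let $w^0$ have all entries $1/n$, and obtain $w^M$ from $w^0$ by setting the
entries in $M$ to zero. In the notation of~\cite{HMR}, $w=w^0+\epsilon$ and
$w^M=w^0+\eta_M$. The first lemma is the usual formula for
influence~\cite{CW,KL}, on a neighborhood whose radius does not depend on $n$.

\begin{lemma}\label{L:influence}
Let $\rho=\min\{\frac1{10},\frac{\lambda}{4C},\frac{\lambda r}{4C}\}$ and
$W=\{w:\|w-w^0\|<\rho\}$. For $w\in W$, the function $u_w$ has a unique minimizer
$\theta_w$ on $B$, and $H_w:=\nabla^2u_w(\theta_w)\succeq\frac\lambda2I$. The map
$w\mapsto\theta_w$ is continuously differentiable with
$\partial_z\theta_w=-H_w^{-1}\nabla L(z,\theta_w)$, so that
\begin{equation}\label{E:X}
X_w(z,z'):=\partial_zL(z',\theta_w)
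=-\nabla L(z',\theta_w)^TH_w^{-1}\nabla L(z,\theta_w).
\end{equation}
\end{lemma}

The point $\theta_w$ lies in the interior of $B$, so for convex losses and
$w\ge0$ it is the global minimizer. Convexity is needed for nothing else.

We let the weights also govern the choice of the pair, and define for $k\ge1$
\begin{equation}\label{E:moments}
\E[X_w^k]=\frac{\sum_{z\ne z'}w_zw_{z'}X_w(z,z')^k}{\sum_{z\ne z'}w_zw_{z'}},
\qquad \V[X_w]=\E[X_w^2]-\E[X_w]^2 .
\end{equation}
At $w^0$ the pair is uniform in $Z$, and at $w^M$ it is uniform in
$Z\setminus M$. Thus $X=X_{w^0}$ and $X_M=X_{w^M}$ are exactly the random
variables $X_{u_0}$ and $X_{u_{\eta_M}}$ of~\cite[Theorems~1 and~2]{HMR}.

\begin{lemma}\label{L:taylor}
Let $T(w)$ be $\E[X_w^k]$ or $\V[X_w]$. Then for all $w,w'\in W$ we have
$T(w)=O(1)$ and
\[
T(w')=T(w)+\sum_{y\in Z}(w'_y-w_y)\,\partial_yT(w)+O(\|w'-w\|^2).
\]
\end{lemma}

\section{Main results}
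\label{S:main}

The following two theorems are the corrected forms of Theorems~1 and~2
of~\cite{HMR}. Here $n_0$ is an arbitrary fixed bound.

\begin{theorem}\label{T:moments}
For $k\ge1$ and $1\le s<\rho n$,
\[
\avg_M\E[X_M^k]=\Bigl(1-\frac sn\Bigr)^{-k}\E[X^k]+O(s^2/n^2).
\]
In particular, for $s\le n_0$ and $n>n_0/\rho$,
\[
\E[X^k]-\avg_M\E[X_M^k]=-\frac{ks}{n-2}\,\E[X^k]+O(n^{-2}).
\]
\end{theorem}

\begin{theorem}\label{T:variance}
For $1\le s<\rho n$,
\[
\avg_M\V[X_M]=\Bigl(1-\frac sn\Bigr)^{-2}\V[X]+O(s^2/n^2).
\]
In particular, for $s\le n_0$ and $n>n_0/\rho$,
\[
\V[X]-\avg_M\V[X_M]=-\frac{2s}{n-2}\,\V[X]+O(n^{-2}).
\]
\end{theorem}

Their common proof, on page~\pageref{proof:main}, is~\eqref{E:idea} with the
first step justified by Lemma~\ref{L:taylor}.

The leading term comes entirely from scaling, so it depends on how the reduced
loss is normalized. For fixed $a\in\R$ let $X_M^{(a)}=(1-s/n)^aX_M$.

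\begin{corollary}\label{C:scale}
For $s\le n_0$ and $n>n_0/\rho$,
\begin{align*}
\E[X^k]-\avg_M\E\bigl[(X_M^{(a)})^k\bigr]
 &=(a-1)\frac{ks}{n-2}\,\E[X^k]+O(n^{-2}),\\
\V[X]-\avg_M\V\bigl[X_M^{(a)}\bigr]
 &=(a-1)\frac{2s}{n-2}\,\V[X]+O(n^{-2}).
\end{align*}
In each line, some set $M$ of size $s$ gives a difference at least as large as
the right-hand side.
\end{corollary}

The case $a=0$ is the definition of~\cite{HMR}. By~\eqref{E:X}, the case $a=1$ is
the influence computed from the mean loss $f_{Z\setminus M}$, and here the
leading term vanishes. The case $a=2$ gives the printed
formulas~\eqref{E:printed} and the printed variance descent.

\section{Applications}
\label{S:appl}

We test the statements on a family that can be solved exactly. Let $n$ be even,
and let $Z$ consist of points $z_i=(i,y_i)$, half with $y_i=1$ and half with
$y_i=-1$. For $\theta\in\R$ put
\[
L(z_i,\theta)=\varphi(\theta)-y_i\theta,
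\]
where $\varphi$ is even, strictly convex and twice continuously differentiable,
with $\varphi''(0)=1$. Write $N=n-1$. For large $n$ the equation
$\varphi'(\tau)=1/N$ has a unique solution, which satisfies $\tau\sim1/N$ and
$\varphi''(\tau)>0$.

\begin{proposition}\label{P:example}
In this family $\V[X]=1-N^{-2}$, and for every $M$ with $|M|=1$,
\[
\V[X_M]=\frac{n^2}{N^2\varphi''(\tau)^2}
\Bigl(1-\frac1{N^2}-\frac{2n(n+1)}{N^4}\Bigr).
\]
\end{proposition}

\subsection{Least squares}
Take $\varphi(\theta)=\theta^2/2$. Up to a constant, the loss is
$\frac12(\theta-y_i)^2$, and (A) holds. For every single point removed,
\[
\V[X]-\V[X_M]=-\frac2n+O(n^{-2}).
\]
This contradicts Theorem~2 and Corollary~1 of~\cite{HMR}. The means of $X$ and
$X_M$ are $O(1/n)$ by~\eqref{E:pairs} below, so it also contradicts their
Theorem~1 for $k=2$. At $n=100$ the variance rises from $0.9999$ to $1.0200$,
whereas the leading term of~\eqref{E:printed} predicts $0.9795$. Passing to the
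mean loss does not restore~\eqref{E:printed}, because
$\V[X]-\V[X_M^{(1)}]=O(n^{-2})$.

\subsection{Failure of descent for the mean loss}
Take $\varphi''(\theta)=\cos^2 2\theta$. Again (A) holds, and
$\varphi''(\tau)^{-2}=1+(8+o(1))N^{-2}$. Hence
\[
\V[X_M^{(1)}]-\V[X]=(6+o(1))N^{-2}.
\]
For large $n$, every removal of one point therefore strictly increases the
variance, even when influence is computed from the mean loss.

\subsection{The smoothness hypothesis}
Take $\varphi''(\theta)=1+|\theta|^\alpha$ with $0<\alpha<2$. Then
\[
\V[X]-\V[X_M]=-\frac2n+(2+o(1))\,n^{-\alpha},
\]
so the variance formula in~\eqref{E:printed} fails with either sign. Thus two
continuous derivatives, as assumed in~\cite{HMR}, do not suffice. For
$1<\alpha<2$ the example satisfies all of (A) except that its third derivative is
only H\"older continuous, with exponent $\alpha-1$. The Lipschitz condition on
the third derivative therefore cannot be weakened to any H\"older condition of
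exponent less than one.

\section{Discussion}
\label{S:discussion}

The sign error can be traced to one step. By~\eqref{E:X} we have
$X_{cw}=c^{-1}X_w$, and differentiating at $c=1$, $w=w^0$ gives Euler's identity
\[
\frac1n\sum_{y\in Z}\partial_yX_w(z,z')\Big|_{w=w^0}=-X(z,z').
\]
Lemma~6 of~\cite{HMR} states this with $+X(z,z')$ on the right. Its proof arrives
at the correct value
$\nabla L(z',\hat\theta)^TH_{w^0}^{-1}\nabla L(z,\hat\theta)$, and then
identifies this value with $X(z,z')$ instead of $-X(z,z')$.

Our results do not contradict the experiments in~\cite{HMR}, which remove the
best points and not random ones. Let $D_M=\V[X]-\V[X_M^{(1)}]$ be the gain for
the mean loss. By Corollary~\ref{C:scale} its average $\bar D$ is $O(n^{-2})$ for
bounded $s$. The positive and negative parts of $D_M-\bar D$ have equal averages,
so
\[
\max_MD_M\ \ge\ \bar D+\tfrac12\avg_M|D_M-\bar D|.
\]
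A descent of order $1/n$ is thus available whenever the gains have mean absolute
deviation of that order. This is a property of the data, and
Section~\ref{S:appl} shows that convexity and a large sample do not guarantee it.

\section{Proofs}
\label{S:proofs}

\subsection{Proofs of basic facts}

\begin{proof}[Proof of Lemma~\ref{L:influence}]
Write $u_w=f_Z+\sum_z(w_z-\frac1n)L(z,\cdot)$. By (A),
\[
\nabla^2u_w\succeq(\lambda-Cr-C\rho)I\succeq\tfrac\lambda2I\ \text{ on }B,
\qquad |\nabla u_w(\hat\theta)|<C\rho\le\tfrac{\lambda r}4 .
\]
On the boundary of $B$ we thus have
$u_w(\theta)-u_w(\hat\theta)>-\frac{\lambda r}4r+\frac\lambda4r^2=0$. The
minimizer on $B$ is therefore interior, and by strict convexity it is the only
critical point in $B$. The implicit function theorem, applied to
$\sum_zw_z\nabla L(z,\theta_w)=0$, shows that $\theta_w$ is continuously
differentiable with $H_w\partial_z\theta_w+\nabla L(z,\theta_w)=0$. The chain
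rule gives~\eqref{E:X}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:taylor}]
We only have to check that the constants in Taylor's formula do not grow with
$n$. Call a map on $W$ \emph{stable} if it is bounded and Lipschitz, with
constants depending only on $C,\lambda,r,k$. Call it \emph{tame} if it and all
its first partial derivatives are stable. By the usual rules of calculus, both
classes are closed under sums and products of two maps, and under inversion of a
scalar or matrix whose inverse is uniformly bounded. Both are also closed under
weighted sums $\sum_zw_zb_z(w)$, because $\|w\|\le2$ and
\begin{align*}
\Bigl|\sum_z\bigl(w'_zb_z(w')-w_zb_z(w)\bigr)\Bigr|
&\le\|w'-w\|\max_z|b_z(w')|+2\max_z|b_z(w')-b_z(w)|,\\
\partial_y\sum_zw_zb_z&=b_y+\sum_zw_z\partial_yb_z .
\end{align*}

By Lemma~\ref{L:influence}, $|\partial_y\theta_w|\le2C/\lambda$, so $\theta_w$ is
$(2C/\lambda)$-Lipschitz on the convex set $W$. By (A) the maps
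$\nabla^jL(z,\theta_w)$, $j=1,2,3$, are stable, and hence so are $H_w$,
$H_w^{-1}$ and $\partial_y\theta_w$. The chain rule now shows that
$\nabla L(z,\theta_w)$ and $\nabla^2L(z,\theta_w)$ are tame. Hence so are $H_w$,
$H_w^{-1}$, $X_w(z,z')$, and the numerator and denominator
in~\eqref{E:moments}, each of which is a weighted sum of weighted sums. The
denominator is at least $1-\frac1n-2\rho-\rho^2>\frac14$, so $T$ is tame. With
$v=w'-w$, the remainder in the lemma is therefore
\[
\int_0^1\sum_yv_y\bigl(\partial_yT(w+tv)-\partial_yT(w)\bigr)\,dt
=O(\|v\|^2).\qedhere
\]
\end{proof}

\subsection{Proofs for main results}

\begin{proof}[Proof of Theorems~\ref{T:moments} and~\ref{T:variance}]
\label{proof:main}
Let $T(w)=\E[X_w^k]$, or let $T(w)=\V[X_w]$ and $k=2$. Each point lies in a
fraction $s/n$ of the sets $M$, so
\[
\avg_Mw^M=cw^0,\qquad c=1-s/n .
\]
The vectors $w^M$ and $cw^0$ are at distance $s/n$ from $w^0$, and thus lie in
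$W$. Apply Lemma~\ref{L:taylor} with $w=cw^0$ and $w'=w^M$, and average over $M$.
The linear term vanishes, leaving
\[
\avg_MT(w^M)=T(cw^0)+O(s^2/n^2).
\]
Multiplying all weights by $c$ changes neither the minimizer nor the distribution
of the pair, and it multiplies the Hessian by $c$. By~\eqref{E:X} it divides
every influence by $c$, so $T(cw^0)=c^{-k}T(w^0)$. This proves the first formula
of each theorem. The second follows because $T(w^0)=O(1)$ and
$1-c^{-k}=-\frac{ks}{n-2}+O(n^{-2})$ for $s\le n_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:scale}]
With $c$ and $k$ as above, multiply the first formula of each theorem by $c^{ak}$
and use $1-c^{(a-1)k}=(a-1)\frac{ks}{n-2}+O(n^{-2})$. The last assertion holds
because a maximum is at least an average.
\end{proof}

\subsection{Proof for the examples}

\begin{proof}[Proof of Proposition~\ref{P:example}]
Let $d_1,\dots,d_\ell$ be real numbers with sum zero, and put
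$\mu_p=\frac1\ell\sum_id_i^p$. Expanding $(\sum_id_i)^2$ and $(\sum_id_i^2)^2$
shows that, for a uniform pair $i\ne j$,
\begin{equation}\label{E:pairs}
\E[d_id_j]=-\frac{\mu_2}{\ell-1},\qquad
\V[d_id_j]=\frac{\ell\mu_2^2-\mu_4}{\ell-1}-\frac{\mu_2^2}{(\ell-1)^2}.
\end{equation}
For the full sample, $\hat\theta=0$, the Hessian is $1$, and $X=-y_iy_j$. Taking
$\ell=n$ and $\mu_2=\mu_4=1$ gives $\V[X]=1-N^{-2}$.

After one point is removed, the remaining labels have mean $b=\pm1/N$. The
minimizer solves $\varphi'(\theta)=b$ and so equals $\pm\tau$. The gradients are
$d_i=b-y_i$ and the Hessian of $u_{w^M}$ is $\frac Nn\varphi''(\tau)$, whence
\[
X_M=-\frac{n}{N\varphi''(\tau)}\,d_id_j .
\]
Now $\ell=N$, $\mu_2=1-N^{-2}$ and $\mu_4=\mu_2(1+3N^{-2})$. Since
$\mu_2/(N-1)=n/N^2$, formula~\eqref{E:pairs} yields
\[
\V[d_id_j]=\mu_2-\frac{n(N+3)}{N^4}-\frac{n^2}{N^4}
=1-\frac1{N^2}-\frac{2n(n+1)}{N^4}.\qedhere
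\]
\end{proof}

\end{document}
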